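# Distributional Reinforcement Learning with Sinkhorn Loss: The Sharp Modulus of Continuity of the Bellman Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributional reinforcement learning minimizes the Sinkhorn divergence, with quadratic cost, between a return distribution and its Bellman target. We ask how large the Sinkhorn divergence to the *true* return distribution can be when this loss is at most $\delta$. For sub-exponential returns and discount factor $\gamma$, the worst case is
$$\exp\Big(-(3+o(1))\Big(\frac{\pi^2\log(1/\delta)}{2\gamma^2}\Big)^{1/3}\Big),$$
for every regularization strength and reward dimension. The same expression is the worst-case modulus of continuity of the Bellman operator. For bounded returns, both quantities become $\exp(-\Theta(\log(1/\delta)/\log\log(1/\delta)))$. In every MDP with bounded scalar rewards, no power of the Bellman operator is Hölder continuous in the Sinkhorn divergence, although the operator contracts at both zero and infinite regularization. Our main tool is a sharp Esseen-type inequality for the Sinkhorn divergence.

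## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return by making an estimate agree with its Bellman target. The usual justification is a contraction argument. The Bellman operator contracts the Wasserstein distance [2] and certain maximum mean discrepancies (MMD) [3], so a small loss implies a proportionally small error. Sun et al. [1] introduced SinkhornDRL, whose loss interpolates between these two families. They obtained strong Atari results with the quadratic cost.

**Limitations of Existing Guarantees.** Theorem 1(3) of [1] gives a contraction factor defined through finitely many distributions, and Corollary 1 there applies it to arbitrary pairs. The underlying sum-invariance and scaling properties are derived for the entropic transport cost. They are then carried over to the debiased divergence without a separate proof. The debiased divergence is not jointly convex, and its square root is not a metric [8]. These facts obstruct the standard argument, but leave open whether its conclusion survives with a worse constant or a worse exponent.

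**Motivation: a Modulus in Place of a Contraction Factor.** We therefore ask: *what is the best function of the Sinkhorn Bellman loss that bounds the Sinkhorn error?* At both ends of the interpolation this function is linear. We show that everywhere in between it tends to zero more slowly than every power, and we find its rate.

**Contributions.**

**(1) Sharp asymptotics.** For sub-exponential returns we determine the worst-case error, and the modulus of continuity of each power of the Bellman operator, including the leading constant in the exponent (Theorem 1).

**(2) Bounded returns.** We determine the corresponding rate for bounded returns. The lower bound on the modulus holds in every MDP with scalar rewards (Theorem 2).

**(3) Inequalities for the Sinkhorn divergence.** We bound the divergence sharply in terms of the frequency range on which two characteristic functions agree (Proposition 2). This also determines the effect of discarding reward coordinates or increasing the regularization (Corollary 1).

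## 2 Preliminary Knowledge

### 2.1 Distributional Reinforcement Learning

Fix a finite MDP with rewards in $\mathbb R^d$, a policy, and $\gamma\in(0,1)$. An estimate $\eta$ assigns a law $\eta(s)$ to each state-action pair $s$. Let $(R,s')$ be the random transition from $s$ and, given it, draw $Y\sim\eta(s')$. The Bellman operator is $\mathfrak T\eta(s)=\mathrm{Law}(R+\gamma Y)$. Its fixed point $\eta^\star$ is the return distribution.

For $D>0$ we use two classes of probability measures:
$$\mathcal L_D=\Big\{\mu:\int e^{|x|/D}d\mu\le2\Big\},\qquad \mathcal B_D=\{\mu:\mu(|x|\le D)=1\}.$$
If the reward laws and $\eta$ lie in one of these classes, then $\mathfrak T^n\eta$ and $\eta^\star$ lie in the same class with parameter $D/(1-\gamma)$. This is the triangle inequality for the corresponding Orlicz or supremum norm.

### 2.2 Divergences between Measures

With the minimum taken over couplings $\Pi$ of $\mu$ and $\nu$, put
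$$\mathcal W_\varepsilon(\mu,\nu)=\min_\Pi\int|x-y|^2d\Pi+\varepsilon\,\mathrm{KL}(\Pi\,|\,\mu\otimes\nu).$$
The Sinkhorn divergence [6, 7] is $\overline{\mathcal W}_\varepsilon(\mu,\nu)=2\mathcal W_\varepsilon(\mu,\nu)-\mathcal W_\varepsilon(\mu,\mu)-\mathcal W_\varepsilon(\nu,\nu)$. We use its dimensionless version and the supremal form:
$$S=S_\varepsilon=\frac{\overline{\mathcal W}_\varepsilon}{2\varepsilon},\qquad S^\infty(\eta,\eta')=\max_sS(\eta(s),\eta'(s)).$$
For a given MDP and class of estimates, the quantities of interest are
$$\omega_n(\delta)=\sup\{S^\infty(\mathfrak T^n\eta,\mathfrak T^n\eta'):S^\infty(\eta,\eta')\le\delta\},$$
$$\mathrm{err}(\delta)=\sup\{S^\infty(\eta,\eta^\star):S^\infty(\eta,\mathfrak T\eta)\le\delta\}.$$
Rescaling returns by $\sqrt{2/\varepsilon}$ reduces to $\varepsilon=2$ and changes only $D$. The propositions and proofs use $\varepsilon=2$.

**Notations.** We write $L=\log(1/\delta)$, $k(x)=e^{-|x|^2/2}$ and $\hat\mu(\xi)=\int e^{i\xi\cdot x}d\mu$. The law of $\gamma X$ for $X\sim\mu$ is $\gamma_\#\mu$. The vector $Z$ is standard Gaussian with density $\varphi$, and $|\sigma|_1$ is the total mass of $|\sigma|$. Constants $c,C>0$ may change between occurrences and depend on the fixed parameters. Finally,
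$$\Phi(\Lambda)=3(\pi\Lambda/2)^{2/3}=\min_{\ell>0}\,(\ell^2+\pi\Lambda/\ell).$$

## 3 Related Work

The closest results fall into three groups.

**(1) Contraction and residual bounds.** Contraction has been studied for Wasserstein distances [2] and MMDs [3, 4]. Hong, Qi and Wong [5] bound the error linearly in the Bellman residual for divergences satisfying translation, scaling, convexity and relaxed triangle properties. Our lower bounds show that no such linear bound holds for $S^\infty$.

**(2) Geometry of the Sinkhorn divergence.** Feydy et al. [7] prove positivity, convexity in each argument, and a lower bound by a kernel norm. Lavenant et al. [8] identify the Hessian with a norm that depends on the base measure, and give the counterexamples mentioned above. Kokot and Luedtke [9] use the fact that exponentiated potentials lie in the Gaussian kernel space. We use the change of variables of [7, 8], and our rates come from the complex zeros of the exponentiated potentials.

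**(3) Stability.** Entropic costs are stable in $W_2$ [12], and their potentials satisfy derivative bounds of each fixed order [10, 11]. Feng [13] bounds $W_2^2$ by the Sinkhorn divergence up to an additive term of order $\varepsilon d$, which does not vanish with the loss. Proposition 2 is an analogue of Esseen's smoothing inequality [15], and its proof uses Gaussian windows as in analytic microlocal analysis [16]. We know of no earlier determination of $\omega_n$ or $\mathrm{err}$.

## 4 Continuity of the Bellman Operator under Sinkhorn Divergence

### 4.1 Sinkhorn Divergence and Characteristic Functions

If two estimates have nearly equal characteristic functions up to frequency $\Lambda$, their Bellman updates do up to frequency $\Lambda/\gamma$. We therefore pass from $S$ to characteristic functions and back.

**Proposition 1.** *Fix $\kappa\in(0,1)$. If $\mu,\lambda\in\mathcal L_D$ and $S(\mu,\lambda)\le e^{-L}$, then $|\hat\mu(\xi)-\hat\lambda(\xi)|\le Ce^{-cL}$ for $|\xi|\le(1-\kappa)\sqrt{2L}$.*

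The proof is in Appendix B. In the converse direction we allow a third measure, to make up for the missing triangle inequality.

**Proposition 2.** *Fix $\kappa>0$, let $\Lambda$ be large, and suppose $|\hat\lambda(\xi)-\hat\nu(\xi)|\le e^{-\Lambda}$ for $|\xi|\le\Lambda$.*

*(1) If $\mu,\lambda,\nu\in\mathcal L_D$ and $S(\mu,\lambda)\le e^{-\kappa\Lambda^2}$ (for instance, if $\mu=\lambda$), then*
$$S(\mu,\nu)\le\exp\big(-\Phi(\Lambda)+C\Lambda^{0.65}\big).$$

*(2) If $\lambda,\nu\in\mathcal B_D$, then $S(\lambda,\nu)\le e^{-c\Lambda}$.*

*Proof Sketch.* Write $\mu=Ua$ with $U=k*a$. Near $\mu$, the divergence tests perturbations against functions with $U$ in the denominator. A unit region where $U\approx e^{-\ell^2/2}$ has mass at most about $e^{-\ell^2}$. Above that region, $U$ has no complex zero closer than about $\pi/(2\ell)$. A perturbation of frequency $\Lambda$ there contributes at most about $e^{-\ell^2-\pi\Lambda/\ell}$, and optimizing $\ell$ gives $\Phi$. The full proof is in Appendix C.

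The two estimates can be saturated by the same pair.

**Proposition 3.** *Fix $\gamma\in(0,1)$ and $D>0$. For all small $\delta$ there are $\mu_0,\nu_0\in\mathcal L_D$ on $\mathbb R$ with*
$$S(\mu_0,\nu_0)\le\delta,\qquad S(\gamma_\#\mu_0,\gamma_\#\nu_0)\ge\exp\big(-(1+o(1))\Phi(\sqrt{2L}/\gamma)\big).$$

*Proof Sketch.* Place a faint oscillating density between two distant atoms. Before discounting, the density at the midpoint is transported to itself, and the Gaussian kernel suppresses the oscillation. After discounting, it is transported to the atoms. The sharp switch from one atom to the other detects the oscillation. See Appendix D.

### 4.2 Sharp Moduli

**Theorem 1 (sub-exponential returns).** *Fix $\varepsilon,D>0$, $\gamma\in(0,1)$ and $d,n\ge1$. Let rewards and estimates lie in $\mathcal L_D$. As $\delta\to0$,*
$$\sup_{\mathrm{MDP}}\omega_n(\delta)=\exp\Big(-(3+o(1))\Big(\frac{\pi^2L}{2\gamma^{2n}}\Big)^{1/3}\Big),$$
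$$\sup_{\mathrm{MDP}}\mathrm{err}(\delta)=\exp\Big(-(3+o(1))\Big(\frac{\pi^2L}{2\gamma^{2}}\Big)^{1/3}\Big).$$
*The first rate is attained by the one-state MDP with zero reward. The second is attained by three-state MDPs.*

**Theorem 2 (bounded returns).** *Fix the same parameters, and let rewards and estimates lie in $\mathcal B_D$. For all small $\delta$:*

*(1) $\omega_n(\delta)+\mathrm{err}(\delta)\le e^{-cL/\log L}$, uniformly over MDPs.*

*(2) Every MDP with $d=1$ satisfies $\omega_n(\delta)\ge e^{-CL/\log L}$. Here $C$ and the threshold on $\delta$ may depend on the MDP.*

*(3) One fixed three-state MDP satisfies $\mathrm{err}(\delta)\ge e^{-CL/\log L}$.*

The proofs are in Appendices E and F.

**Comparison with Existing Contraction Conclusions.** Theorem 2(2) gives $\omega_n(\delta)/\delta^\theta\to\infty$ for every $\theta>0$. Thus, for the quadratic cost and $0<\varepsilon<\infty$, the contraction inequality of [1] cannot hold over all pairs of estimates, even with an MDP-dependent constant larger than one. The two limiting cases in [1] are unaffected. Exact dynamic programming also still converges geometrically in $S$, since it does so in $W_2$ (see Lemma 1(c)).

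| Divergence | Worst-case value after one update, starting from $\delta$ |
|---|---|
| $W_2^2$ (the limit $\varepsilon\to0$) | $\gamma^2\delta$ |
| Squared difference of means (the limit $\varepsilon\to\infty$) | $\gamma^2\delta$ |
| Sinkhorn, bounded returns | $\exp(-\Theta(L/\log L))$ |
| Sinkhorn, sub-exponential returns | $\exp\big(-(3+o(1))(\pi^2L/(2\gamma^2))^{1/3}\big)$ |

### 4.3 Extension to Multi-dimensional Return Distributions

An agent may learn the joint law of several returns and then use only one of them. Unlike $W_2$, the Sinkhorn divergence can increase greatly under this projection. It can also increase greatly when the regularization is raised.

**Corollary 1.** *Take suprema over $\mu,\nu\in\mathcal L_D$ with $S_\varepsilon(\mu,\nu)\le\delta$.*

*(1) If $d\ge2$ and $\mu^1,\nu^1$ are the first marginals, then*
$$\sup S_\varepsilon(\mu^1,\nu^1)=\exp\big(-(3+o(1))(\pi^2L/2)^{1/3}\big).$$

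*(2) If $\varepsilon'>\varepsilon$, then*
$$\sup S_{\varepsilon'}(\mu,\nu)=\exp\big(-(3+o(1))(\pi^2\varepsilon'L/(2\varepsilon))^{1/3}\big).$$

The proof is in Appendix E.

## 5 Conclusion, Limitations and Future Work

A vanishing Sinkhorn Bellman loss forces a vanishing Sinkhorn error, uniformly over MDPs with a given tail bound and discount factor. The optimal rate is slower than every power of the loss.

**Limitations.** The results are asymptotic and worst-case, so they do not contradict the empirical performance of SinkhornDRL. They concern the exact Bellman target and the exact divergence. Our extremal estimates have continuous parts, and the lower bounds do not apply to a fixed number of particles.

**Future work.** The leading constant for bounded returns remains open, as does the dependence of the modulus on the number of particles.

# Appendix

## A Basic Properties of Sinkhorn Divergence

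Write $\mathrm{OT}=\mathcal W_\varepsilon/\varepsilon$, with $\varepsilon=2$. Let $\langle\sigma,\sigma'\rangle=\iint k(x-y)\,\sigma(dx)\sigma'(dy)$, with norm $\|\cdot\|$. For finite measures, $\|\sigma\|^2=\int|\hat\sigma|^2\varphi$.

We use the following standard facts [14] for laws with finite second moments. The optimal coupling is $k(x-y)\alpha(dx)\beta(dy)$, where $\alpha=e^f\mu$ and $\beta=e^g\nu$ with $f\in L^1(\mu)$ and $g\in L^1(\nu)$. Every coupling of this form is optimal, and $\mathrm{OT}(\mu,\nu)=\int f\,d\mu+\int g\,d\nu$. For any integrable $f',g'$,
$$\mathrm{OT}(\mu,\nu)\ge\int f'd\mu+\int g'd\nu-\log\langle e^{f'}\mu,e^{g'}\nu\rangle.\tag{1}$$

Put $A=k*\alpha$ and $B=k*\beta$, so that $\mu=B\alpha$ and $\nu=A\beta$. For the pair $(\mu,\mu)$ one can take $\alpha=\beta=:a_\mu$, and we set $U_\mu=k*a_\mu$. Abbreviate $(a,U)=(a_\mu,U_\mu)$ and $(b,V)=(a_\nu,U_\nu)$. Then $\|a\|=\|b\|=\langle\alpha,\beta\rangle=1$, and
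$$S=S(\mu,\nu)=\int\log\frac UB\,d\mu+\int\log\frac VA\,d\nu.\tag{2}$$
Define the probability kernels and the Hellinger distance
$$P_x(dy)=\frac{k(x-y)\beta(dy)}{B(x)},\quad K_x(dy)=\frac{k(x-y)a(dy)}{U(x)},\quad H(x)=\big\|\sqrt{P_x*\varphi}-\sqrt{K_x*\varphi}\big\|_{L^2}.$$

In the next lemma, the lower bound in (a) and part (d) are essentially from [7], and (c) is from [12]. Part (e) uses the factorization of the Gaussian kernel at the midpoint of a Schrödinger bridge [17].

**Lemma 1.**

*(a) $\frac12\|a-b\|^2\le S$. If $\alpha$ and $\beta$ have finite norms, then $S\le\frac12\|\alpha-\beta\|^2$.*

*(b) $U\le1$ and $\|fa\|^2\le\int f^2d\mu$. For each unit cube $Q$, $\int_QU^{-1}da\le e^{d/2}$ and $a(Q)^2\le e^{d/2}\mu(Q)$.*

*(c) $S$ is $W_2$-Lipschitz in each argument on sets with bounded second moments.*

*If $\mu$ and $\nu$ are compactly supported, then also:*

*(d) $S\le\int\log(U/B)\,d(\mu-\nu)$.*

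*(e) $\int H^2d\mu\le2S$.*

*Proof.* (a) Inserting the self-potentials in (1) gives $S\ge-\log\langle a,b\rangle\ge1-\langle a,b\rangle$. Inserting the cross-potentials in (1) for $(\mu,\mu)$ and $(\nu,\nu)$ gives
$$2S\le\log\|\alpha\|^2+\log\|\beta\|^2\le\|\alpha\|^2+\|\beta\|^2-2.$$

(b) We have $U(x)=\langle\delta_x,a\rangle\le1$. Under the self-coupling of $\mu$, $\|fa\|^2=\mathbb E f(X)f(X')\le\int f^2d\mu$. The last two claims follow from $U\ge e^{-d/2}a(Q)$ on $Q$.

(c) Move one coordinate of an optimal coupling by the Markov kernel of a $W_2$-optimal plan. The mutual information does not increase, and by Cauchy–Schwarz the cost changes by at most $CW_2$. Apply this to each term of $S$.

(d) By (2), we need $\int\log\frac{UV}{AB}\,d\nu\le0$. Jensen's inequality gives $\int\log(U/V)\,d\nu\le\log\langle a,b\rangle\le0$. Next apply (1) to $(\nu,\nu)$ with $f'=-\log B$ and $g'=-\log A$. Since $\langle\nu/B,\beta\rangle=1$, this gives $\int\log\frac{V^2}{AB}\,d\nu\le0$. Add the two inequalities.

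(e) Put $e_x(\omega)=e^{x\cdot\omega-|x|^2}$ and $\tilde\sigma=\int e_x\,\sigma(dx)$. Then
$$k(x-y)\varphi(\omega-x-y)=e_x(\omega)e_y(\omega)\varphi(\omega).$$
Hence the translates by $x$ of $P_x*\varphi$ and $K_x*\varphi$ are $e_x\tilde\beta\varphi/B(x)$ and $e_x\tilde a\varphi/U(x)$. Let $\Omega=X+Y+Z$, where $(X,Y)$ is optimally coupled and $Z$ is independent. Then
$$\int\mathrm{KL}(P_x*\varphi\,|\,K_x*\varphi)\,d\mu=\int\log\frac UB\,d\mu+\mathbb E\log\frac{\tilde\beta}{\tilde a}(\Omega).$$
Add the corresponding nonnegative quantity with $\mu$ and $\nu$ exchanged. The sum is $S+\mathbb E\log\frac{\tilde\alpha\tilde\beta}{\tilde a\tilde b}(\Omega)$.

The densities $\tilde\alpha\tilde\beta\varphi$ and $\tilde a\tilde b\varphi$ are the images of $k\,\alpha\otimes\beta$ and $k\,a\otimes b$ under the kernel $(x,y)\mapsto x+y+Z$. By the log-sum inequality and (2), the last expectation is at most $S$. Finally, $H^2\le\mathrm{KL}$. ∎

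The lower bounds use the following lemma to construct perturbations and to detect them.

**Lemma 2.** *(a) Let $\dot a$ be a signed measure with $|\dot a|\le a$, $\|\dot a\|\le\chi\le\frac12$, and $|k*\dot a|\le\chi U$ $\mu$-almost everywhere. Then there is a probability measure $\nu\le4\mu$ with*
$$S(\mu,\nu)\le5\chi^2,\qquad|\nu-\mu-U\dot a|_1\le4\chi.$$

*(b) If $\nu\le4\mu$, then for every $y$,*
$$\Big|\int\frac{k(x-y)}{U(x)}\,(\nu-\mu)(dx)\Big|\le C_d\sqrt{S(\mu,\nu)}.$$

*Proof.* (a) Define successively $\beta=a+\dot a$, $B=k*\beta$, $\alpha=(U/B)a$, $A=k*\alpha$ and $\nu=A\beta$. Then $k\,\alpha\otimes\beta$ couples $\mu$ and $\nu$. Since $|U/B-1|\le2\chi$ $\mu$-almost everywhere, we have $|A/U-1|\le2\chi$ and $\|\alpha-a\|\le2\chi$.

It follows that $\nu\le4\mu$, and that $\nu-\mu-U\dot a=(A-U)\beta$ has mass at most $4\chi$. The potentials differ from $-\log U$ by bounded functions, so they are integrable. Lemma 1(a) gives $S\le\frac12(3\chi)^2$.

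(b) Let $f=k(\cdot-y)/U$. Since $\nu-\mu=U(b-a)+(V-U)b$, the integral equals $\langle\delta_y+fb,\,b-a\rangle$. By Lemma 1(b),
$$\|fb\|^2\le4\int f^2d\mu=4\int k(x-y)^2\,U(x)^{-1}a(dx)\le C_d.$$
Now apply Lemma 1(a). ∎

## B Proof of Proposition 1

We may assume that $L$ is large. Let $\Delta=a_\mu-a_\lambda$. We also prove, for later use, that
$$|\Delta|_1\le C,\qquad|\mu-\lambda-U_\mu\Delta|_1\le\sqrt2e^{-L/2},\qquad|\hat\Delta(\xi)|\le Ce^{-cL}\ \text{ for }|\xi|\le(1-\tfrac\kappa2)\sqrt{2L}.\tag{3}$$

The cube estimate in Lemma 1(b) and the tail bound give $\int(1+|x|)\,d(a_\mu+a_\lambda)\le C$. Thus $|\Delta|_1\le C$, and $\hat\Delta$ is bounded and Lipschitz.

Next, $\mu-\lambda-U_\mu\Delta=(U_\mu-U_\lambda)a_\lambda$. The integral of a function $|f|\le1$ against this measure is $\langle fa_\lambda,\Delta\rangle\le\|\Delta\|\le\sqrt2e^{-L/2}$.

Since $\int|\hat\Delta|^2\varphi\le2e^{-L}$, the integral of $|\hat\Delta|^2$ over the ball of radius $(1-\kappa/4)\sqrt{2L}$ is at most $Ce^{-\kappa L/4}$. By the Lipschitz bound, $|\hat\Delta|^{d+2}\le Ce^{-\kappa L/4}$ on the smaller ball in (3). This proves (3).

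Finally,
$$\widehat{U_\mu\Delta}(\xi)=\mathbb E\big[\hat a_\mu(Z)\hat\Delta(\xi-Z)\big].$$
For $|\xi|\le(1-\kappa)\sqrt{2L}$, use (3) when $|Z|\le\frac\kappa2\sqrt{2L}$ and the Gaussian tail bound otherwise. The result is at most $Ce^{-cL}$, and the second estimate in (3) completes the proof. ∎

## C Proof of Proposition 2

Write complex vectors as $h=u+iv$. For $0<w\le1/3$, let $g(h)=e^{-h\cdot h/(2w^2)}$. For a finite signed measure $\sigma$, put
$$I_z(\Psi,\sigma)=\int(g^2\Psi)(x-z)\,\sigma(dx),\qquad m_\sigma(z)=\int g(x-z)\,|\sigma|(dx).$$

**Lemma 3.** *Let $\Psi$ be holomorphic near the tube $|v|\le r$, with $|\Psi|\le\theta e^{T|u|+2|u|^2}$ on the tube. For $\Lambda_1>0$ let $\zeta=\sup_{|\xi|\le\Lambda_1}\mathbb E|\hat\sigma(\xi+Z/w)|$. Then*
$$|I_z(\Psi,\sigma)|\le C_d\,\theta\,(\Lambda_1+1/r)^d\,e^{r^2/(2w^2)+2T^2w^2}\big(m_\sigma(z)e^{-r\Lambda_1}+\zeta\big).$$

*Proof.* The Fourier transform of the measure $g(\cdot-z)\sigma$ is bounded by $m_\sigma(z)$ everywhere, and by $\zeta$ on $|\xi|\le\Lambda_1$. Shift the contour by $ir\xi/|\xi|$, and use $2\le1/(4w^2)$ and $T|u|\le|u|^2/(8w^2)+2T^2w^2$. This gives
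$$|\widehat{g\Psi}(\xi)|\le C_d\,\theta\,e^{r^2/(2w^2)+2T^2w^2}e^{-r|\xi|}.$$
Pair the two transforms by Parseval's formula and split at $|\xi|=\Lambda_1$. ∎

### C.1 Sub-exponential measures

Set $M=\Lambda^{0.7}$ and $w=\Lambda^{-0.6}$, so that $M^2w^2=\Lambda^{0.2}$. The symbol $\mathsf N$ denotes any quantity bounded by $Ce^{-c\Lambda^{0.7}}$. Such a bound survives multiplication by $e^{C\Lambda^{0.65}}$.

Say that $\sigma$ *has gap* $\Lambda_0$ if $|\hat\sigma|\le\mathsf N$ on $|\xi|\le\Lambda_0$. If also $|\sigma|_1\le C$ and $c\Lambda\le\Lambda_0\le\Lambda$, then Lemma 3 applies with $\Lambda_1=\Lambda_0-\Lambda^{0.95}$ and $\zeta\le\mathsf N$.

**Step 1: truncation.** Let $\Delta=a_\mu-a_\lambda$ for the original measures. Now move the mass of $\mu$ and $\nu$ outside $\{|x|\le M\}$ to the origin. This changes them by $\mathsf N$ in total variation and in $W_2$. By Lemma 1(a,c), it changes $S(\mu,\nu)$ by $\mathsf N$, and $U_\mu$ by $\mathsf N$ uniformly.

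From now on $\mu,\nu$ and the objects of Appendix A refer to the truncated measures. By (3) and Proposition 1,
$$\sigma:=\mu-\nu=\sigma_1+U\Delta+\sigma_2,\qquad\sigma_1=\lambda-\nu,\qquad|\sigma_2|_1\le\mathsf N.\tag{4}$$
Here $\sigma_1$ has gap $\Lambda$, while $\sigma$ and $\Delta$ have gap $c\Lambda$.

Put $m=m_\mu$. By Fourier inversion of $g$, the functions $m_\lambda$ and $m_\nu$ differ from $m$ by at most $\mathsf N$. Hence $m_\sigma,m_{\sigma_1}\le2m+\mathsf N$.

**Step 2: localization.** Let $F=\log(U/B)$, and rescale $\alpha,\beta$ so that $F(0)=0$. The gradient of $F$ is the difference of the means of $K_x$ and $P_x$, so $F$ is $2M$-Lipschitz. By Lemma 1(d),
$$S\le(\pi w^2)^{-d/2}\int I_z(F(z+\cdot),\sigma)\,dz.\tag{5}$$
The region $|z|>2M$ contributes at most $\mathsf N$, so let $|z|\le2M$. Define
$$p_z(h)=\int e^{h\cdot y}P_z(dy),\qquad q_z(h)=\int e^{h\cdot y}K_z(dy),\qquad\mathcal E=\frac{p_z-q_z}{q_z}.$$
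Then
$$F(z+h)=F(z)-\mathcal E(h)+\Psi_2(h),\qquad\Psi_2=\mathcal E-\log(1+\mathcal E).\tag{6}$$
The constant $F(z)$ contributes at most $\mathsf N$ to $I_z$, by Fourier inversion of $g^2$ and the gap of $\sigma$.

**Step 3: the size of $p_z-q_z$.** Let
$$\tau(z)=\sup_{u\in\mathbb R^d,\,|v|\le1}|p_z(h)-q_z(h)|\,e^{-M|u|-|u|^2}\le2.$$
We claim that for all $x,t\in\mathbb R^d$,
$$\tau(x+t)\le7H(x)\,e^{2M|t|+|t|^2}.\tag{7}$$
The Laplace transform of $(P_x-K_x)*\varphi$ is $e^{h\cdot h/2}(p_x-q_x)(h)$. Factor the difference of densities into the difference and the sum of their square roots. Cauchy–Schwarz then gives
$$|(p_x-q_x)(h)|\le2\sqrt e\,H(x)\,e^{M|u|+|u|^2/2}\qquad(|v|\le1).$$
For $z=x+t$ we have $p_z(h)=p_x(t+h)/p_x(t)$, and likewise for $q$. Therefore
$$(p_z-q_z)(h)=\frac{(p_x-q_x)(t+h)-q_z(h)\,(p_x-q_x)(t)}{p_x(t)}.$$
Since $p_x(t)\ge e^{-M|t|}$ and $|q_z(h)|\le e^{M|u|}$, (7) follows.

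**Step 4: the quadratic term.** On the tube $|v|\le1/(2M)$, both $p_z$ and $q_z$ have argument in $[-\frac12,\frac12]$ and modulus in $[\frac12e^{-M|u|},e^{M|u|}]$. Hence
$$\operatorname{Re}(1+\mathcal E)\ge\tfrac14e^{-2M|u|},\qquad|\mathcal E|\le2\tau(z)e^{2M|u|+|u|^2}.\tag{8}$$
Since $\Psi_2=\mathcal E^2\int_0^1t(1+t\mathcal E)^{-1}dt$, it is holomorphic there and bounded by $16\tau(z)^2e^{6M|u|+2|u|^2}$. Lemma 3 gives
$$|I_z(\Psi_2,\sigma)|\le e^{-c\Lambda^{0.3}}\tau(z)^2m(z)+\mathsf N.\tag{9}$$

**Step 5: the linear term.** We treat the three parts of (4) separately. By (8), $|I_z(\mathcal E,\sigma_2)|\le\mathsf N$.

For the part $U\Delta$ the denominator cancels:
$$U(z+h)\mathcal E(h)=U(z)e^{-h\cdot z-h\cdot h/2}(p_z-q_z)(h).$$
This function is entire, and bounded by $4e^{3M|u|}$ for $|v|\le1$. Lemma 3 with $r=\Lambda^{-0.3}$ gives $|I_z(\mathcal E,U\Delta)|\le\mathsf N$.

For $\sigma_1$, put
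$$\ell^2=2\log\frac1{U(z)}+\Lambda^{0.65},\qquad r=\frac{\pi/2-1/\Lambda}{\ell}.$$
Since $1\le|a|_1\le C$, we have $U(z)\ge e^{-9M^2/2}$, and hence $\Lambda^{0.325}\le\ell\le4M$.

Split $q_z=q^0+q^1$ according to whether $|y-z|\le\ell$ or $|y-z|>\ell$. Then
$$q^1(0)\le Ce^{-\ell^2/2}/U(z)=Ce^{-\Lambda^{0.65}/2}.$$
For $|v|\le r$, the phases $v\cdot(y-z)$ occurring in $q^0$ are at most $\pi/2-1/\Lambda$ in absolute value. On this tube, therefore,
$$|q^0|\ge\frac{e^{-M|u|}}{4\Lambda},\qquad|q^1/q^0|\le e^{-\Lambda^{0.65}/4}e^{2M|u|}.$$
With $J=\lceil\Lambda^{0.05}\rceil$, write
$$\mathcal E=\Psi_1+\mathcal E\cdot(-q^1/q^0)^J,\qquad\Psi_1=\frac{p_z-q_z}{q^0}\sum_{j=0}^{J-1}(-q^1/q^0)^j.$$
Since $J^2M^2w^2\le C\Lambda^{0.3}$, the remainder multiplied by $g^2$ is at most $\mathsf N$ on $\mathbb R^d$. The function $\Psi_1$ is holomorphic on the tube and bounded by $8\Lambda\tau(z)e^{2JM|u|+|u|^2}$. Also $r^2/w^2\le C\Lambda^{0.55}$. Lemma 3 with $\Lambda_1=\Lambda-\Lambda^{0.95}$ gives
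$$|I_z(\Psi_1,\sigma_1)|\le e^{C\Lambda^{0.55}}\tau(z)m(z)e^{-r\Lambda_1}+\mathsf N.$$
By the arithmetic–geometric mean inequality,
$$\ell^2+2r\Lambda_1\ge3\big((\pi/2-1/\Lambda)\Lambda_1\big)^{2/3}\ge\Phi(\Lambda)-C\Lambda^{0.65}.$$
Using the definition of $\ell$ and collecting the three parts, we obtain
$$|I_z(\mathcal E,\sigma)|\le e^{-\Phi(\Lambda)/2+C\Lambda^{0.65}}\,\frac{\tau(z)m(z)}{U(z)}+\mathsf N.\tag{10}$$

**Step 6: summation.** Insert (9) and (10) into (5), and expand $m(z)=\int g(x-z)\mu(dx)$. Bound $\tau(z)$ by (7). Since $|\nabla\log U|\le3M$ on the ball of radius $2M$, we also have $1/U(z)\le e^{3M|z-x|}/U(x)$. Integration in $z$ costs at most a factor $e^{C\Lambda^{0.2}}$, so
$$S\le e^{-\Phi(\Lambda)/2+C\Lambda^{0.65}}\int\frac HU\,d\mu+e^{-c\Lambda^{0.3}}\int H^2d\mu+\mathsf N.$$
Lemma 1(b,e) gives $\int U^{-2}d\mu=\int U^{-1}da\le CM^d$ and $\int H^2d\mu\le2S$. By Cauchy–Schwarz, for large $\Lambda$,
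$$S\le e^{-\Phi(\Lambda)/2+C\Lambda^{0.65}}\sqrt S+\tfrac12S+\mathsf N.$$
Solving for $S$ proves part (1). ∎

### C.2 Bounded measures

Use (5) with $\mu=\lambda$ and $w=1/3$, without truncation. The bounds on $p_z,q_z$ at the start of Step 4 hold with $M=D$. Thus $F(z+\cdot)$ is holomorphic on $|v|\le1/(2D)$ and bounded there by $C(1+|z|+|u|)$.

Lemma 3 with $\Lambda_1=\Lambda/2$ bounds the integrand in (5) by $C(1+|z|)e^{-c\Lambda}$. Integrate this over $|z|\le\Lambda$. The remaining region contributes at most $Ce^{-c\Lambda^2}$, because $\sigma$ has bounded support. ∎

## D Proof of Proposition 3

We work in the coordinates after discounting. The divergence before discounting is then the divergence $S^\gamma$ built from the kernel $k^\gamma(x)=k(x/\gamma)$. Lemma 2 applies to $S^\gamma$ by dilation.

**Step 1: the base measure.** Let $\ell\to\infty$, and set
$$\Lambda=2\ell^3/\pi,\qquad t=e^{-\ell^2/2-\ell},\qquad G(x)=e^{-x^2/(2\ell)},$$
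$$(y_1,y_2,y_3)=(-\ell,\ell,-4\ell),\qquad(w_1,w_2,w_3)=(1,1,e^{\ell^{3/2}}).$$
Define
$$a_0=\sum_jw_j\delta_{y_j}+tG\,dx,\qquad U_0=k^\gamma*a_0,\qquad N^2=\int U_0\,da_0,\qquad\mu=U_0a_0/N^2.$$
For the kernel $k^\gamma$, the pair $(a_\mu,U_\mu)$ is $(a_0/N,U_0/N)$. Moreover $U_0\le N\sim w_3=e^{o(\ell^2)}$.

The third atom serves only to meet the tail condition. Away from $y_3$ we have $\mu\le N^{-1}(\delta_{-\ell}+\delta_\ell+tG\,dx)$, so
$$\int_{x\ne y_3}e^{|x-y_3|/(\gamma D)}d\mu\le e^{-\ell^{3/2}+O(\ell)}.$$
For large $\ell$, the map $x\mapsto(x-y_3)/\gamma$ therefore sends $\mu$, and every probability measure $\nu\le4\mu$, into $\mathcal L_D$. These images will be $\mu_0$ and $\nu_0$.

**Step 2: a perturbation that is small before discounting.** For a phase $\vartheta$ to be chosen, let
$$\dot a=N^{-1}tG(x)\cos(\Lambda x+\vartheta)\,dx,\qquad\chi=\exp\Big(-\frac{\Lambda^2}{4\gamma^{-2}+2/\ell}\Big).$$
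Gaussian integration shows that the $k^\gamma$-norm of $Ge^{i\Lambda x}dx$ is $\chi$ times that of $G\,dx$. It also gives
$$|k^\gamma*(Ge^{i\Lambda\cdot})|=e^{-\Lambda^2/(2\gamma^{-2}+2/\ell)}\,k^\gamma*G\le\chi\,k^\gamma*G.$$
Lemma 2(a) provides $\nu\le4\mu$ with
$$S^\gamma(\mu,\nu)\le5\chi^2,\qquad|\nu-\mu-N^{-1}U_0\dot a|_1\le4\chi.\tag{11}$$
Choose $\ell$ so that $5\chi^2=\delta$. Then $\Lambda\sim\sqrt{2L}/\gamma$ and $\Phi(\Lambda)=3\ell^2$. It remains to prove $S(\mu,\nu)\ge e^{-(3+o(1))\ell^2}$.

**Step 3: the potential after discounting.** Now use the kernel $k$, and put $a=Na_\mu$ and $U=NU_\mu$. Then $Ua=U_0a_0$. Write $a=\sum_j\tilde w_j\delta_{y_j}+a'$, with $a'$ absolutely continuous. We have
$$\sup(k*a')^2\le\|a'\|^2\le\int U\,da'=t\int U_0G\,dx\to0.$$
Also $\tilde w_jU(y_j)=w_jU_0(y_j)\sim w_j^2$. Since $U(y_j)\ge\tilde w_j$, this gives $\tilde w_j\le(1+o(1))w_j$. Consequently $U(y_j)=\tilde w_j+o(1)$, and so $\tilde w_j\sim w_j$.

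We now improve the bound on $a'=tG(U_0/U)\,dx$. Split it as $a''+a'''$, according to the atomic and continuous contributions to $U_0$. Since $k^\gamma\le k$, we have $a''\le2tG\,dx$. For the other part,
$$\|a'''\|^2\le\int U\,da'''=t^2\int G\,(k^\gamma*G)\,dx\le C\ell t^2.$$
Thus $k*a'\le C\sqrt\ell\,t$ on $\mathbb R$. A bound of the same form holds for $|\operatorname{Im}z|\le1$, because $|k(x+iy)|=e^{y^2/2}k(x)$.

Consider the entire function $W=e^{\ell^2/2}U/k$. For $z=x+iy$ with $|x|\le2\ell$ and $|y|\le1$, the third atom contributes $O(t)$ to $U$, and $x^2/2\le\ell|x|$. Uniformly in this region,
$$W(z)=2\cosh(\ell z)+o(e^{\ell|x|}).\tag{12}$$

Apply Rouché's theorem on the rectangle $|x|\le2\ell$, $0\le y\le\pi/\ell$. It shows that $W$ has exactly one zero $z_0$ there. Since $W(\cdot/\ell)\to2\cosh$ locally uniformly, we have $\ell z_0\to i\pi/2$ and $|W'(z_0)|\sim2\ell$. Moreover $|W|\ge e^{\ell|x|}/3$ on the boundary of the rectangle, by (12), and on all of $\mathbb R$, by positivity of $a$.

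**Step 4: detection.** Let
$$\mathcal I=\int_{\mathbb R}\frac{U_0(x)G(x)}{W(x)}e^{i\Lambda x}dx.$$
Move the segment $[-2\ell,2\ell]$ to the other three sides of the rectangle. On the top side, $|e^{i\Lambda z}|=e^{-2\ell^2}$. On the vertical sides and the real tails, $|W|\ge e^{2\ell^2}/3$. Since $|U_0|\le2N$ on these paths, together they contribute at most $e^{-(2-o(1))\ell^2}$.

At $z_0$ the atoms contribute $O(e^{-\ell^2/(2\gamma^2)})=o(t)$ to $U_0$, because $\gamma<1$. Hence $U_0(z_0)\sim\sqrt{2\pi}\gamma t$. Also $G(z_0)\to1$ and $|e^{i\Lambda z_0}|=e^{-(1+o(1))\ell^2}$. The residue dominates, and
$$|\mathcal I|=e^{-(3/2+o(1))\ell^2}.$$

Choose $\vartheta$ with $e^{i\vartheta}\mathcal I=|\mathcal I|$. The test function $k/U_\mu=Ne^{\ell^2/2}/W$ is at most $e^{O(\ell^2)}$ on $\mathbb R$, whereas $\chi\le e^{-c\ell^6}$. By (11),
$$\int\frac k{U_\mu}\,d(\nu-\mu)=N^{-1}e^{-\ell}|\mathcal I|+O(e^{-c\ell^6})=e^{-(3/2+o(1))\ell^2}.$$
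Lemma 2(b) completes the proof. ∎

## E Proof of Theorem 1 and Corollary 1

**Upper bounds.** Let
$$d_\Lambda(\eta,\eta')=\max_s\sup_{|\xi|\le\Lambda}|\widehat{\eta(s)}(\xi)-\widehat{\eta'(s)}(\xi)|.$$
Since $\widehat{\mathfrak T\eta(s)}(\xi)=\mathbb E[e^{i\xi\cdot R}\,\widehat{\eta(s')}(\gamma\xi)]$, we have
$$d_\Lambda(\mathfrak T\eta,\mathfrak T\eta')\le d_{\gamma\Lambda}(\eta,\eta').\tag{13}$$
Fix $\kappa\in(0,1)$ and put $\Omega=(1-\kappa)\sqrt{2L}$.

If $S^\infty(\eta,\eta')\le\delta$, then Proposition 1 and (13) give
$$d_{\Omega/\gamma^n}(\mathfrak T^n\eta,\mathfrak T^n\eta')\le Ce^{-cL}.\tag{14}$$
Proposition 2(1) with $\mu=\lambda$ yields $\omega_n(\delta)\le\exp(-(1-o(1))\Phi(\Omega/\gamma^n))$.

If $S^\infty(\eta,\mathfrak T\eta)\le\delta$, telescope over $J=\lceil L\rceil$ updates. Bounded first moments give $d_\Lambda(\eta,\eta^\star)\le C\Lambda$, so
$$d_\Omega(\eta,\eta^\star)\le J\,d_\Omega(\eta,\mathfrak T\eta)+d_{\gamma^J\Omega}(\eta,\eta^\star)\le Ce^{-cL}.\tag{15}$$
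By (13), $d_{\Omega/\gamma}(\mathfrak T\eta,\eta^\star)\le Ce^{-cL}$. Apply Proposition 2(1) to $(\mu,\lambda,\nu)=(\eta(s),\mathfrak T\eta(s),\eta^\star(s))$ with $\Lambda=\Omega/\gamma$. Its hypothesis holds because $\delta\le e^{-\gamma^2\Lambda^2/2}$. We obtain $\mathrm{err}(\delta)\le\exp(-(1-o(1))\Phi(\Omega/\gamma))$.

All constants are uniform over MDPs. Let $\kappa\to0$, and note that $\Phi(\sqrt{2L}/\gamma^n)=3(\pi^2L/(2\gamma^{2n}))^{1/3}$.

**Lower bounds.** An isometric embedding of $\mathbb R$ in $\mathbb R^d$ preserves $S$. In the one-state MDP with zero reward, $\mathfrak T^n\mu=(\gamma^n)_\#\mu$. Proposition 3 with $\gamma^n$ in place of $\gamma$ gives the bound on $\omega_n$.

For $\mathrm{err}$, take the chain $s_1\to s_0\to\dagger$ with $\dagger$ absorbing. The reward from $s_0$ has law $\mu_0$, and the other rewards vanish. Then
$$\eta^\star=(\gamma_\#\mu_0,\mu_0,\delta_0),\qquad\eta:=(\gamma_\#\nu_0,\nu_0,\delta_0),\qquad\mathfrak T\eta=(\gamma_\#\nu_0,\mu_0,\delta_0).\tag{16}$$
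The loss is $S(\mu_0,\nu_0)$, and the error is at least $S(\gamma_\#\mu_0,\gamma_\#\nu_0)$. Apply Proposition 3. ∎

**Proof of Corollary 1.** For the upper bound in (1), restrict the conclusion of Proposition 1 to the first coordinate axis and apply Proposition 2(1). For the lower bound, place the pair from Proposition 3 on a line whose unit direction has first coordinate $\gamma$. Then let $\gamma\uparrow1$ after $\delta\to0$.

For (2), note that $S_{\varepsilon'}(\mu,\nu)=S_\varepsilon(\gamma_\#\mu,\gamma_\#\nu)$ when $\gamma^2=\varepsilon/\varepsilon'$. This is the one-state case of Theorem 1. ∎

## F Proof of Theorem 2

### F.1 Upper bound

Since $\mathcal B_D\subset\mathcal L_{2D}$, estimates (14) and (15) apply. In either case, the difference $\sigma$ of the two laws to be compared satisfies $|\hat\sigma|\le e^{-c_0L}$ on the unit ball, for some $c_0\in(0,1)$. It is supported in a ball of fixed radius $D'\ge1$.

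Fix a unit vector $\xi_0$, and let $p$ be the Taylor polynomial of degree $m-1$ of $t\mapsto\hat\sigma(t\xi_0)$. The remainder is at most $2(eD'|t|/m)^m$. Chebyshev's polynomial inequality gives $|p(t)|\le(2|t|)^m\sup_{[-1,1]}|p|$ for $|t|\ge1$. Hence, for $1\le|t|\le\Lambda:=m/(2e^3D')$,
$$|\hat\sigma(t\xi_0)|\le m^me^{-c_0L}+4e^{-2m}.$$
For $m=\lfloor c_0L/(2\log L)\rfloor$ and large $L$, this is at most $e^{-\Lambda}$. Proposition 2(2) proves part (1). ∎

### F.2 Lower bound in every MDP

Fix $s$, and let $\rho$ be the law of the discounted sum of the first $n$ rewards from $s$. If $\eta\equiv\mu$, then $\mathfrak T^n\eta(s)=\rho*(\gamma^n)_\#\mu$. Rename $\gamma^n$ as $\gamma$, and write $\mu'=\rho*\gamma_\#\mu$.

**Step 1: a zero that does not cancel.** We find $\mu\in\mathcal B_D$, with $\mu\ge c_1\,dx$ on $[-D,D]$, such that
$$U_{\mu'}(z_0)=0\quad\text{and}\quad U_\mu\big((z_0-r_0)/\gamma\big)\ne0\quad\text{for some }z_0\in\mathbb C,\ r_0\in\operatorname{supp}\rho.\tag{17}$$

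Cauchy–Schwarz in Fourier variables gives $|k*\sigma(x+iy)|\le e^{y^2}\|\sigma\|$. By Lemma 1(a,c), $U_\mu$ and $U_{\mu'}$ therefore depend continuously on $\mu\in\mathcal B_D$, locally uniformly on $\mathbb C$. By Hurwitz's theorem, (17) persists after mixing in a small uniform component. So we may ignore the density requirement.

If $\rho$ is not a Dirac mass, take $\mu=\delta_0$. Then $U_\mu=k$ has no zeros. The function $U_\rho(z)/k(z)=\int e^{zy}k(y)a_\rho(dy)$ is entire of exponential type. If it had no zeros, Hadamard's theorem would make it a single exponential, forcing $\rho$ to be a Dirac mass. Thus (17) holds.

If $\rho$ is a Dirac mass, translate so that $\rho=\delta_0$. For the measure $(1-t)\delta_0+t\delta_y$ with $y>0$, the weights of $a$ solve
$$w_0(w_0+w_1k(y))=1-t,\qquad w_1(w_1+w_0k(y))=t.$$
As $t\to0$, these give $w_0\to1$ and $w_1k(y)\sim t$. The function $U(z)=k(z)(w_0+w_1k(y)e^{zy})$ has zeros, and all of them have real part $(\log(1/t)+o(1))/y$.

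Take $\mu=(1-t)\delta_0+t\delta_D$. For a zero $z_0$ of $U_{\mu'}$, the real part of $z_0/\gamma$ is asymptotically $\gamma^{-2}$ times that of the zeros of $U_\mu$. Hence (17) holds for small $t$.

**Step 2: the divergence detects a pole at $z_0$.** The point $z_0$ is not real, since $U_{\mu'}>0$ on $\mathbb R$. Define
$$j(y)=\int_{y'>y}e^{z_0(y'-y)}k(y')\,a_{\mu'}(dy').$$
Because $U_{\mu'}(z_0)=0$, this function is bounded and compactly supported. Fubini's theorem gives
$$\frac1{x-z_0}=\int\frac{k(x-y)}{U_{\mu'}(x)}\,\frac{j(y)}{k(y)}\,dy.$$
If $\nu\le4\mu$, then $\nu'\le4\mu'$, and Lemma 2(b) yields
$$\Big|\int\frac{(\nu'-\mu')(dx)}{x-z_0}\Big|\le C\sqrt{S(\mu',\nu')}.\tag{18}$$

**Step 3: polynomial approximation.** This step is a Bernstein-type argument. Let
$$\psi(x)=U_\mu(x)\int\frac{\rho(dr)}{r+\gamma x-z_0},\qquad E_m=\min_{\deg p<m}\|\psi-p\|_{L^1[-D,D]}.$$
We claim that $E_m\ge C^{-m}$.

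The function $\psi$ is holomorphic outside the horizontal segment $\Sigma=(z_0-\operatorname{conv}\operatorname{supp}\rho)/\gamma$, which misses $\mathbb R$. Let $\Gamma$ be a small contour around $\Sigma$. Let $q$ be the entire function equal to $\overline{U_\mu}$ on the horizontal line through $\Sigma$. By Cauchy's formula and (17),
$$\oint_\Gamma\psi q=\frac{2\pi i}\gamma\int\big|U_\mu((z_0-r)/\gamma)\big|^2\rho(dr)\ne0.$$
Thus $\sup_\Gamma|\psi-p|\ge c$ for every polynomial $p$.

Take $p$ attaining $E_m$. Its $L^1$ norm is bounded, so its Legendre expansion gives $|p|+|p'|\le C^m$ on any fixed disc. In particular $\psi-p$ is $C^m$-Lipschitz on $[-D,D]$, and so $\sup_{[-D,D]}|\psi-p|\le C^m\sqrt{E_m}$.

Let $\mathcal O$ be a large disc with a thin closed neighborhood of $\Sigma$ removed, chosen to contain $\Gamma$ and $[-D,D]$. The two-constants theorem [18] provides $\theta\in(0,1)$ such that every bounded holomorphic $f$ on $\mathcal O$ satisfies
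$$\sup_\Gamma|f|\le\Big(\sup_{[-D,D]}|f|\Big)^\theta\Big(\sup_{\mathcal O}|f|\Big)^{1-\theta}.$$
With $f=\psi-p$, this gives $c\le C^mE_m^{\theta/2}$ and proves the claim.

**Step 4: the perturbation.** By the Hahn–Banach theorem, followed by taking a real or imaginary part, there is a real function $|f|\le1$ on $[-D,D]$ that is orthogonal to all polynomials of degree below $m$ and satisfies $|\int\psi f\,dx|\ge E_m/2$.

Put $\dot a=c_1f\,dx$, so that $|\dot a|\le\mu\le a_\mu$. The vanishing moments give $|\hat{\dot a}(\xi)|\le(D|\xi|)^m/m!$, and hence
$$\|\dot a\|^2\le(2D^2)^m/m!.$$
On $[-D,D]$ we also have $|k*\dot a|\le\|\dot a\|\le C\|\dot a\|U_\mu$. For large $m$, Lemma 2(a) applies with $\chi=C^m/\sqrt{m!}$. It provides $\nu\le4\mu$ with $S(\mu,\nu)\le C^m/m!$ and
$$\Big|\int\frac{(\nu'-\mu')(dx)}{x-z_0}\Big|\ge\frac{c_1E_m}2-C\chi\ge C^{-m}.$$
By (18), $S(\mu',\nu')\ge C^{-m}$.

Choose $m=\lceil2L/\log L\rceil$. For small $\delta$ we have $S(\mu,\nu)\le\delta$ and $S(\mu',\nu')\ge e^{-CL/\log L}$. This proves part (2).

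For part (3), take $n=1$ and $\rho=\delta_0$, and insert the pair $(\mu,\nu)$ into the chain (16). The measure $\mu$ does not depend on $\delta$, so neither does the MDP. ∎
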